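# Optimal bounds for strongly-convex stochastic optimization in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order methods for non-smooth functions that are Lipschitz and strongly convex with respect to a given norm. Restarted mirror descent has error $O(C/T)$, where $C$ measures the best regularizer for that norm. We prove that the factor $C$ is necessary, up to a universal constant, for *every* norm, once Euclidean direct sums of the space are allowed. The lower bound holds for randomized algorithms with exact subgradients, and a simple non-uniform averaging method matches it with high probability. Hence a dimension-free $O(1/T)$ rate on the direct sums of a Banach space exists exactly when the space has an equivalent 2-uniformly convex norm. Finally, we consider $\ell_1^n$ itself, where $C=\Theta(\log n)$. Here the mirror descent bound can be beaten: under finite-variance noise, the optimal error is $\Theta\big(\log n/(T\sqrt{\log\log n})\big)$.

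## 1 Introduction

Strongly convex stochastic optimization is well understood in Euclidean space. If $f$ is $L$-Lipschitz and $\mu$-strongly convex, then the best possible error after $T$ subgradient queries is $\Theta(L^2/(\mu T))$. Stochastic gradient descent (SGD) attains it by returning an average in which iterate $t$ has weight proportional to $t$ [14]. Harvey, Liaw and Randhawa [9] showed that this output is also optimal with high probability.

Many problems come with a different norm. An entropy-regularized loss on the simplex, for instance, is naturally measured in $\ell_1$. For a normed space $V$, let $C(V)$ be the least $C$ for which some 1-strongly convex function $\Phi$ satisfies $0\le\Phi(x)\le\frac C2\|x\|^2$. Juditsky and Nesterov [12] showed that restarted mirror descent has expected error $O(C(V)L^2/(\mu T))$. The extra factor is $1$ for $\ell_2^n$, of order $\log n$ for $\ell_1^n$, and $n^{1-2/p}$ for $\ell_p^n$ with $p\ge2$.

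Is this factor a property of the problem, or only of the algorithm? There is good reason to suspect the algorithm. When entire loss functions are observed, empirical risk minimization has error $O(L^2/(\mu T))$, by a stability argument that works in any norm [18]. It needs no regularizer, because the objective supplies its own curvature. One might hope that a gradient method could use that curvature as well.

**Main results for general norms.** We show that the factor belongs to the problem. For every finite-dimensional $V$ and all large $T$, the optimal error at confidence $1-\delta$ over the direct sums $\ell_2^N(V)$ is
$$\Theta\left(\frac{C(V)\,L^2+\sigma^2\log(1/\delta)}{\mu T}\right),$$
where $\sigma\le L$ bounds the noise. The hidden constants are universal. The case $V=\mathbb R$ is the familiar Euclidean theory.

**Main results for $\ell_1$.** Without direct sums, the curvature of the objective can help. We give an algorithm for $\ell_1^n$ that replaces $\log n$ by $\log n/\sqrt{\log\log n}$, and we prove that no algorithm does better under finite-variance noise. The improvement is asymptotic, and we do not claim a practical speed-up.

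### 1.1 Related work

The Euclidean $O(1/T)$ rate was obtained in [11, 12, 14, 17]. For other norms our benchmark is [12, Corollary 6]. The recent survey [3] also treats $\ell_1$ by restarted mirror descent. Algorithm 1 below applies the follow-the-approximate-leader idea of [10] with the weights of [14]. Its error has the same order as in [12], and we include it because it has a short high-probability analysis. That analysis uses the observation of [8, 9] that the noise martingale controls its own variance.

**Lower bounds.** The strongly convex lower bounds in [1, 12] measure strong convexity in the Euclidean norm. Closest in spirit to our general result is the theorem of Srebro, Sridharan and Tewari [19] that mirror descent has nearly optimal *regret* for convex losses in every geometry. Like them, we use Pisier's duality between martingales and uniform convexity [16]. However, a regret lower bound may change the loss in every round, whereas an oracle lower bound must commit to one function. The two problems can have different rates; see [5] for recent examples.

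Our constructions start from the max-of-linear functions of [15], with randomly hidden directions as in [21]. We also borrow the idea of a wall that conceals part of the objective [4], and of an oracle that reveals new information only with small probability [2].

## 2 Preliminaries

Let $V=(\mathbb R^n,\|\cdot\|)$ have dual norm $\|\cdot\|_*$, and let $\mathcal X\subseteq V$ be compact and convex. A function $f$ is $\mu$-strongly convex if
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)-\tfrac\mu2\lambda(1-\lambda)\|x-y\|^2\qquad\forall x,y,\ \forall\lambda\in[0,1].$$
This property is preserved by pointwise maxima. It implies $f(y)\ge f(x)+\langle g,y-x\rangle+\frac\mu2\|y-x\|^2$ for $g\in\partial f(x)$. We write $x^*$ for the minimizer over $\mathcal X$ and call $f(x)-f(x^*)$ the *error* of $x$.

An *$(L,\mu)$-problem* consists of a $\mu$-strongly convex $f$ on $\mathcal X$ and an oracle. Given $x\in\mathcal X$, the oracle returns $\hat g=g-\hat z$, where $g\in\partial f(x)$, $\|g\|_*\le L$, and $\hat z$ has mean zero given the past. We consider three kinds of oracle:

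- An *exact* oracle has $\hat z=0$ and also returns $f(x)$.
- A *$\sigma$-bounded* oracle has $\|\hat z\|_*\le\sigma$.
- An oracle with *variance $\sigma^2$* has $\mathbb E\|\hat z\|_*^2\le\sigma^2$ given the past.

Algorithms may be randomized, and they know the norm, $\mathcal X$, $L$, $\mu$, $\sigma$ and $T$. The substitution $f(x)\mapsto af(x/b)$ moves $(L,\mu)$ to any prescribed values. It preserves both $\sigma/L$ and the ratio of the error to $L^2/\mu$, so it suffices to prove each lower bound for one pair $(L,\mu)$.

A *$C$-regularizer* is a 1-strongly convex $\Phi:V\to\mathbb R$ with $0\le\Phi(x)\le\frac C2\|x\|^2$. Since $0$ minimizes $\Phi$, we also have $\Phi(x)\ge\frac12\|x\|^2$. The least admissible $C$ exists by compactness and is denoted $C(V)$. The space $\ell_2^N(V)$ is $V^N$ with the norm $(\sum_r\|x_r\|^2)^{1/2}$. Summing or restricting regularizers shows that $C(\ell_2^N(V))=C(V)$.

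> **Algorithm 1.** Non-uniform averaging with a $C$-regularizer $\Phi$.
>
> 1. Choose any $x_1\in\mathcal X$.
> 2. For $t=1,\dots,T$, query $x_t$ to obtain $\hat g_t$, and set
> $$x_{t+1}\leftarrow\operatorname*{argmin}_{x\in\mathcal X}\ \sum_{s\le t}s\Big(\langle\hat g_s,x-x_s\rangle+\frac{\mu}{2C}\Phi(x-x_s)\Big).$$
> 3. Return $\bar x=\sum_{t=1}^T\frac{t}{T(T+1)/2}\,x_t$.

In the unconstrained Euclidean case this is SGD with step size $4/(\mu(t+1))$.

We will often use the Cauchy–Schwarz inequality in the form
$$\sum_l v_l^2/a_l\ \ge\ \Big(\sum_l|v_l|\Big)^2\Big/\sum_l a_l\qquad(a_l>0).\tag{1}$$

**Claim 2.1.** *Suppose that each $h_i$ is $\mu_i$-strongly convex on a convex subset of $V$. Then $x\mapsto\min\{\sum_ih_i(w_i):\sum_iw_i=x\}$ is $(\sum_i1/\mu_i)^{-1}$-strongly convex on any convex set where the minimum is attained.*

*Proof.* Take a convex combination of optimal decompositions $(w_i)$ of $x$ and $(w_i')$ of $y$, and apply (1) to $\sum_i\mu_i\|w_i-w_i'\|^2$. ∎

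For $\ell_1$ we use a variant of the hyperbolic entropy of [7]:
$$\phi_\epsilon(s)=(|s|+\epsilon)\log(1+|s|/\epsilon)-|s|.$$
It satisfies $|\phi_\epsilon'(s)|=\log(1+|s|/\epsilon)$ and $\phi_\epsilon''(s)=1/(|s|+\epsilon)$.

### 2.1 Probability tools

Both lemmata below are proved in Appendix A. Call finitely valued random vectors $D_1,\dots,D_k$ a *symmetric sequence* if each $D_i$ is conditionally symmetric given its predecessors. The first lemma is Pisier's argument [16], followed by a step that evens out the increments.

**Lemma 2.2.** *For some $k$ there is a symmetric sequence in $V$ whose sum $M$ satisfies $\mathbb E\|M\|^2=1$, and for which $\mathbb E\|D_i\|^2\ge C(V)/(10k)$ for all $i\in[k]$.*

The second lemma limits how quickly an algorithm can learn a random instance. Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_d$ be a filtration on a finite probability space, with $\mathcal G_j=\mathcal G_d$ for $j>d$. For $x\in\mathcal X$ and $j\in[d]$, let $E_j(x)\in\mathcal G_j$ be an event. The *progress* $i(x)$ is the largest $j$ for which $E_j(x)$ occurs, or $0$ if there is none.

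**Lemma 2.3.** *Suppose that $\Pr[E_j(x)\mid\mathcal G_{j-1}]\le p$ for all $x$ and $j$. Let $\zeta_1,\dots,\zeta_T$ be non-negative random integers, independent of $\mathcal G_d$ and of the algorithm's coins. Suppose that the $t$-th query $x$ is answered by $\mathsf A(x,i(x),\zeta_t)$, where $\mathsf A(x,i,\zeta)$ is $\mathcal G_{i+\zeta}$-measurable for fixed $x,i,\zeta$. Then the output of any $T$-query algorithm has progress less than $d$ with probability at least*
$$1-(T+1)dp-\Pr[\zeta_1+\dots+\zeta_T\ge d].$$

## 3 Main results

We begin with the upper bound, which is proved in Section 4.

**Theorem 3.1.** *Run Algorithm 1 on an $(L,\mu)$-problem with a $\sigma$-bounded oracle. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f(\bar x)-f(x^*)\le\frac{4C(L+\sigma)^2+4\sigma^2\log(1/\delta)}{\mu(T+1)}.$$

Our main result is that the first term cannot be improved for any norm. The proof is in Section 5.

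**Theorem 3.2.** *For every finite-dimensional normed space $V$ there is a $T_0$ with the following property. For all $T\ge T_0$ and $L,\mu>0$, there are $N$ and $\mathcal X\subseteq\ell_2^N(V)$ such that every $T$-query algorithm has error at least*
$$\frac{C(V)}{3000}\cdot\frac{L^2}{\mu T}$$
*with probability at least $1/2$, on some $(L,\mu)$-problem on $\mathcal X$ with an exact oracle.*

The second term is necessary for all algorithms too, by a standard two-point argument (Appendix B).

**Claim 3.3.** *Suppose that $0<\sigma\le L$ and $e^{-T}\le\delta<1/16$. Every $T$-query algorithm has error at least $\sigma^2\log(1/\delta)/(64\mu T)$ with probability greater than $\delta$, on some one-dimensional $(L,\mu)$-problem with a $\sigma$-bounded oracle.*

A norm is *2-uniformly convex* if its modulus of convexity is at least $c\epsilon^2$ for some $c>0$.

**Corollary 3.4.** *For a Banach space $W$, the following are equivalent.*

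1. *There is a constant $K$ such that expected error $KL^2/(\mu T)$ is achievable with an exact oracle, for all $T$, all $N$, all finite-dimensional $V\subseteq W$ and all $\mathcal X\subseteq\ell_2^N(V)$.*
2. *$W$ has an equivalent 2-uniformly convex norm.*

*Proof.* By Theorems 3.1 and 3.2, statement 1 holds if and only if $\sup_VC(V)<\infty$. Pisier [16] proved that statement 2 is equivalent to a uniform inequality
$$\|M_0\|^2+\sum_i\mathbb E\|M_i-M_{i-1}\|^2\le c\,\mathbb E\|M_k\|^2$$
for $W$-valued martingales with constant $M_0$, and that dyadic martingales suffice. This inequality bounds $C(V)$ by Lemma 2.2. Conversely, a finite dyadic martingale lies in some $V$. Applying the strong convexity of a regularizer at each step gives the inequality with $c=C(V)$. ∎

With an exact oracle the dimension in Theorem 3.2 must grow with $T$, since cutting-plane methods converge linearly in fixed dimension. Our last result shows that the direct sums cannot be dropped even when there is noise. It is proved in Sections 6 and 7.

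**Theorem 3.5.** *Let $V=\ell_1^n$ with $n$ sufficiently large, and let $H=\log n/\sqrt{\log\log n}$.*

*(a) For every $\mathcal X$ and $T$, there is an algorithm with expected error $O\big(H(L+\sigma)^2/(\mu T)\big)$ on all $(L,\mu)$-problems whose oracle has variance $\sigma^2$.*

*(b) For every $T\ge(\log n)^{14}$, there is an $\mathcal X$ such that every $T$-query algorithm has error $\Omega\big(HL^2/(\mu T)\big)$ with probability at least $1/2$, on some $(L,\mu)$-problem whose oracle has variance $L^2$.*

**Remark 3.6.** The noise in part (b) is not bounded by $O(L)$. We do not know whether part (b) holds for $L$-bounded oracles.

## 4 Proof of the high probability upper bound

Let $r_t=\|x_t-x^*\|$ and $Z_T=\sum_{t=1}^Tt\langle\hat z_t,x_t-x^*\rangle$. The noise is handled by one lemma.

**Lemma 4.1.** *With probability at least $1-\delta$, we have $Z_T-\frac\mu4\sum_ttr_t^2\le2\sigma^2T\log(1/\delta)/\mu$.*

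**Proof** (of Theorem 3.1). Let $F_t$ be the function minimized in step $t$, with $F_0=0$. Then $F_{t-1}$ is $\frac{\mu t(t-1)}{4C}$-strongly convex and is minimized over $\mathcal X$ at $x_t$. Since $\Phi\ge\frac12\|\cdot\|^2$, every $x\in\mathcal X$ satisfies
$$F_t(x)\ge\min F_{t-1}+\frac{\mu t(t+1)}{8C}\|x-x_t\|^2-t\|\hat g_t\|_*\|x-x_t\|\ge\min F_{t-1}-\frac{2C}\mu(L+\sigma)^2.$$
Iterating this and using $\Phi\le\frac C2\|\cdot\|^2$, we get
$$-\frac{2CT}\mu(L+\sigma)^2\le F_T(x^*)\le\sum_tt\Big(\langle\hat g_t,x^*-x_t\rangle+\frac\mu4r_t^2\Big).$$
Strong convexity gives $f(x_t)-f(x^*)\le\langle\hat g_t+\hat z_t,x_t-x^*\rangle-\frac\mu2r_t^2$. Therefore
$$\sum_tt\big(f(x_t)-f(x^*)\big)\le\frac{2CT}\mu(L+\sigma)^2+Z_T-\frac\mu4\sum_ttr_t^2.$$
Apply Lemma 4.1, divide by $T(T+1)/2$, and use Jensen's inequality. ∎

**Proof** (of Lemma 4.1). Assume $\sigma>0$ and set $\lambda=\mu/(2\sigma^2T)$. By Hoeffding's lemma, the conditional expectation of $\exp(\lambda t\langle\hat z_t,x_t-x^*\rangle)$ is at most $\exp(\lambda^2t^2\sigma^2r_t^2/2)\le\exp(\lambda\mu tr_t^2/4)$. Thus $\exp\big(\lambda(Z_T-\frac\mu4\sum_ttr_t^2)\big)$ has mean at most $1$, and Markov's inequality finishes the proof. ∎

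## 5 Proof of the lower bound for every norm

We hide a good point at the end of the martingale from Lemma 2.2, and let each query reveal one increment. The difficulty is to make the instance strongly convex. Adding a fixed regularizer fails: its expected value at the hidden point is of order $C(V)$, which cancels the gain. So our regularizer depends on the hidden point and is small there. A second function covers it until that point has been found.

**Setup of the lower bound.** Write $C=C(V)$, and fix $D_1,\dots,D_k$ and $M$ as in Lemma 2.2. Choose an odd map $J:V\to V^*$ with $\langle J(v),v\rangle=\|v\|^2$ and $\|J(v)\|_*=\|v\|$. Let $G_i=J(D_i)/\mathbb E\|D_i\|^2$. Both $D_i$ and $G_i$ are conditionally centered, so
$$\mathbb E\langle G_i,M\rangle=1,\qquad\mathbb E\|G_i\|_*^2\le10k/C.\tag{2}$$
Fix a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $V$, with inner product $(\cdot,\cdot)$. Let $R\ge1$ bound all values of $|M|$, $|D_i|$ and $|G_i|_*$. Set
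$$K=(2k+1)R^2,\qquad m=\lfloor T/k\rfloor+1,\qquad d=mk,\qquad\gamma=\frac1{12Kd}.$$

A point $x=(x_1,\dots,x_m)$ consists of $m$ *groups* $x_c\in V^B$, each made of $B$ *blocks*. We choose $B$ last. Within a group, all squared norms, inner products and pairings are averaged over the blocks, and we put $\|x\|^2=\sum_c\|x_c\|^2$. This space is isometric to $\ell_2^{mB}(V)$. Let $\mathcal X$ be the set of points whose blocks all have Euclidean norm at most $R$.

Draw an independent copy of the symmetric sequence for each block. For $j=(c-1)k+i$, let $\mathbf D_j$ and $\mathbf G_j$ collect the copies of $D_i$ and $G_i$ in group $c$. Let $I_c$ be the set of these $k$ indices $j$. Put $\mathbf M_c=\sum_{j\in I_c}\mathbf D_j$ and $\mathbf M=(\mathbf M_c)_c\in\mathcal X$. For $j\in I_c$ define
$$u_j(x)=\langle\mathbf G_j,x_c\rangle,\qquad v_j(x)=(\mathbf D_j,x_c).$$
Let $\mathcal G_j$ be generated by $\mathbf D_1,\dots,\mathbf D_j$. Let $E_j(x)$ be the event that $|u_j(x)|\ge\gamma$ or $|v_j(x)|\ge\gamma$.

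**Definition of the objective.** For each group let
$$a_c(x)=\sum_{j\in I_c}(v_j(x)-\gamma)_+,\qquad b_c(x)=\min_{j\in I_c}\big(u_j(x)+2\gamma j\big),$$
$$p_c(x)=\min_{\alpha\ge0}\Big\{\tfrac12|x_c-\alpha\mathbf M_c|^2+\tfrac12\alpha^2+\alpha\Big\},\qquad w_c(x)=\tfrac12|x_c|^2+a_c(x)-Kb_c(x).$$
Here $p_c$ is the hidden regularizer and $w_c$ is its cover. The objective is
$$f(x)=\sum_{c=1}^m\max\{p_c(x),w_c(x)\}-6m\min_{j\in[d]}\big(u_j(x)+2\gamma j\big).$$
It is convex on the whole space. The oracle returns $f(x)$ and the subgradient of least Euclidean norm.

Call the instance *typical* if $\|\mathbf M_c\|^2\le2$, $\|\mathbf G_j\|_*^2\le20k/C$ and $u_j(\mathbf M)\ge1/2$ for all $c$ and $j$. We need two lemmata.

**Lemma 5.1.** *If $T$ is large enough in terms of $V$, every typical instance is an $(L,\mu)$-problem with $L=7m\sqrt{20k/C}$ and $\mu=1/3$. Moreover, every $x\in\mathcal X$ with $i(x)<d$ has error at least $m$.*

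**Lemma 5.2.** *For each $i$ there is a $\mathcal G_{i+1}$-measurable convex function $f_i$ that agrees with $f$ in a neighborhood of every $x$ with $i(x)=i$.*

**Proof** (of Theorem 3.2). Fix $x\in\mathcal X$. Given $\mathcal G_{j-1}$, each of $u_j(x)$ and $v_j(x)$ is an average of $B$ independent centered terms bounded by $R^2$. By Chebyshev's inequality,
$$\Pr[E_j(x)\mid\mathcal G_{j-1}]\le2R^4/(B\gamma^2).$$
By Lemma 5.2, we may apply Lemma 2.3 with all $\zeta_t=1$. Since $T<d$, the output has progress less than $d$ with probability at least $3/4$ once $B$ is large. By (2) and the law of large numbers, the instance is also typical with probability at least $3/4$ once $B$ is large. The choice of $B$ does not depend on the algorithm.

By Lemma 5.1 and averaging, on some typical instance the error is, with probability at least $1/2$, at least
$$m=\frac{C}{2940\,d}\cdot\frac{L^2}\mu.$$
For large $T$ we have $2940d\le2940(T+k)\le3000T$. ∎

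### 5.1 Proofs of Lemma 5.1 and Lemma 5.2

**Proof** (of Lemma 5.1). Since $\|\mathbf M_c\|^2\le2$, the function $\alpha\mathbf M_c\mapsto\frac12\alpha^2+\alpha$ is $\frac12$-strongly convex on its ray. By Claim 2.1, $p_c$ is $\frac13$-strongly convex in $x_c$. The function $w_c$ is 1-strongly convex in $x_c$, because $a_c$ is convex and $b_c$ is concave. Hence $f$ is $\frac13$-strongly convex.

The Euclidean gradient of $p_c$ is $x_c-\alpha\mathbf M_c$ at the optimal $\alpha$. Comparing with $\alpha=0$ shows that its length is at most $|x_c|$. So on $\mathcal X$, the subgradients of $\max\{p_c,w_c\}$ have Euclidean length at most $(1+k+K)R$. Their dual norm is thus at most a constant $\Lambda$ that does not depend on $T$ or $B$. The subgradients of $f$ therefore have dual norm at most $\Lambda\sqrt m+6m\sqrt{20k/C}$, which is at most $L$ for large $m$.

Taking $\alpha=1$ gives $p_c(\mathbf M)\le3/2$, and $w_c(\mathbf M)\le R^2/2+kR^2-K/2=0$. Thus $f(\mathbf M)\le3m/2-3m=-3m/2$. If $i(x)<d$, then $u_d(x)<\gamma$. Since $p_c\ge0$ and $K\ge3$, this gives $f(x)\ge-18m\gamma d\ge-m/2$. ∎

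**Proof** (of Lemma 5.2). Take $f_d=f$. For $i<d$, work on the open set where $|u_j|,|v_j|<\gamma$ for all $j>i$. This set contains every point of progress $i$.

Consider a group that contains an index larger than $i$. For this group, $Kb_c<3K\gamma d=1/4$. If $(\mathbf M_c,x_c)\le1$, then $\alpha=0$ is optimal and $p_c=\frac12|x_c|^2$. Otherwise $a_c\ge1-k\gamma>1/4$, so $w_c\ge\frac12|x_c|^2\ge p_c$. In both cases
$$\max\{p_c,w_c\}=\tfrac12|x_c|^2+(a_c-Kb_c)_+.\tag{3}$$

The terms of $a_c$ with $j>i$ vanish. For $j>i+1$ we have $u_j+2\gamma j>u_{i+1}+2\gamma(i+1)$, so these indices can be deleted from any minimum that includes $i+1$. This handles the group containing $i+1$ and the last term of $f$. In every later group, $a_c=0$ and $b_c>0$, so (3) equals $\frac12|x_c|^2$. Every earlier group is $\mathcal G_i$-measurable. Making these replacements in the formula for $f$ gives $f_i$. ∎

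## 6 Proof of the upper bound for $\ell_1$

In this section $\|\cdot\|=\|\cdot\|_1$, $h=\log n$ and $\kappa=h^{1/4}$, so that $H=h/\sqrt{\log h}$.

The algorithm runs in stages. Within a stage, it strengthens its regularizer on a box determined by the past iterates. This resembles AdaGrad [6], with iterates in place of gradients. Only the part of an iterate that lies outside the box pays the factor $\log n$. That part must be small on average, because otherwise strong convexity would force large function values.

> **Algorithm 2.** One stage, for a 1-strongly convex $f$ with $0\in\mathcal X$.
>
> 1. Set $x_1=0$ and $\beta=1/200$.
> 2. For $t=1,\dots,T$, query $x_t$ to obtain $\hat g_t$, and set
> $$\pi_{t,l}\leftarrow\frac1n+\frac\kappa T\sum_{s\le t}|x_{s,l}|\qquad(l\in[n]),$$
> $$\Psi_t(x)=\frac1h\sum_l\phi_{1/n}(x_l)+\frac1\kappa\sum_l\sqrt{x_l^2+\pi_{t,l}^2}+\frac12\|x\|^2,$$
> $$x_{t+1}\leftarrow\operatorname*{argmin}_{x\in\mathcal X}\ \sum_{s\le t}\langle\hat g_s,x\rangle+\beta T\,\Psi_t(x).$$
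> 3. Return $\frac1T\sum_{t=1}^Tx_t$.

**Lemma 6.1.** *There is a universal constant $c$ for which the following holds. Suppose that $x^*$ is determined before the stage and $\mathbb E\|x^*\|^2\le1$. Suppose that $\|\hat g_t\|_\infty^2$ has conditional mean at most $G^2$, where $G\ge1/2$. If $T\ge cG^2H$, then Algorithm 2 has expected error at most $1/8$.*

**Proof** (of Theorem 3.5(a)). Strong convexity bounds the diameter of $\mathcal X$ by $2L/\mu$. Let $R_k=2^{1-k}(L+\sigma)/\mu$, and let $y_0\in\mathcal X$ be arbitrary.

Suppose that $\mathbb E\|y_k-x^*\|^2\le R_k^2$. Run one stage on $x\mapsto f(y_k+R_kx)/(\mu R_k^2)$, for which we may take $G=2^{k-1}$. By Lemma 6.1, $\lceil c4^{k-1}H\rceil$ queries yield a point $y_{k+1}$ with expected error at most $\mu R_k^2/8$. Strong convexity then gives $\mathbb E\|y_{k+1}-x^*\|^2\le R_{k+1}^2$.

The last stage completed within $T$ queries has $4^k=\Omega(T/H)$, which proves the bound. If no stage is completed, then $T=O(H)$, and the trivial bound $2L^2/\mu$ suffices. ∎

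To prove Lemma 6.1, define $\pi_0$ and $\Psi_0$ by the same formulas, and let
$$\rho_t=\sum_l|x_{t,l}|\,\mathbf 1\{|x_{t,l}|>\pi_{t-1,l}\},\qquad S_t=h\rho_t+\kappa\|\pi_{t-1}\|.$$
Note that $S_t\ge1$ and that $S_t$ is known before $\hat g_t$ is drawn. The next two lemmata are proved in the following subsections.

**Lemma 6.2.** *For every $v$, we have $\Psi_{t-1}(x_t+v)-\Psi_{t-1}(x_t)-\Psi_{t-1}'(x_t;v)\ge\|v\|^2/(3456S_t)$, where $\Psi'(x;v)$ is the directional derivative.*

**Lemma 6.3.** *If $T\ge\kappa$, then on every run*
$$\frac1T\sum_t\rho_t\le\frac2{\sqrt\kappa}\cdot\frac1T\sum_t\|x_t\|+\left(\frac{32}{\log_2(\sqrt\kappa/6)}\cdot\frac1T\sum_t\big(f(x_t)-f(x^*)\big)\right)^{1/2}.$$

**Proof** (of Lemma 6.1). Let $F_t$ be the function minimized in step $t$. The function $F_0=\beta T\Psi_0$ is non-negative and is minimized at $x_1$. Using $\Psi_t\ge\Psi_{t-1}$, the optimality of $x_t$ and Lemma 6.2,
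$$\min F_t\ge\min F_{t-1}+\langle\hat g_t,x_t\rangle-\frac{864\,S_t\|\hat g_t\|_\infty^2}{\beta T}.$$
Let $\Delta=\mathbb E\frac1T\sum_t(f(x_t)-f(x^*))$, which is finite. Summing over $t$, using $\min F_T\le F_T(x^*)$ and taking expectations gives
$$\Delta\le\beta\,\mathbb E\Psi_T(x^*)+\frac{864G^2}{\beta T}\cdot\frac1T\sum_t\mathbb ES_t.\tag{4}$$

Let $\bar r=\mathbb E\frac1T\sum_t\|x_t\|$. Strong convexity gives $\bar r\le1+\sqrt{2\Delta}$, and $\mathbb E\|\pi_t\|\le1+\kappa\bar r$ for all $t$. With $r=\|x^*\|$, we have $\sum_l\phi_{1/n}(x_l^*)\le r\log(1+nr)\le r(h+r)$. Hence
$$\mathbb E\Psi_T(x^*)\le\mathbb E\Big[r+r^2+\frac{r+\|\pi_T\|}\kappa+\frac{r^2}2\Big]\le6(1+\sqrt\Delta).$$
By Lemma 6.3 and Jensen's inequality,
$$\frac1T\sum_t\mathbb ES_t\le\frac{2h\bar r}{\sqrt\kappa}+O\Big(h\sqrt{\Delta/\log h}\Big)+\kappa+\kappa^2\bar r=O\big(H(1+\sqrt\Delta)\big).$$
For large $c$, inequality (4) becomes $\Delta\le(1+\sqrt\Delta)/16$. This forces $\Delta\le1/8$, and convexity bounds the expected error of the output by $\Delta$. ∎

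### 6.1 Curvature of the regularizer

**Proof** (of Lemma 6.2). Drop the time indices, and let $\mathcal D$ denote the left-hand side. Let $P=\|\pi\|$. Let $a$ be the $\ell_1$ norm of $v$ on the coordinates with $|x_l|\le\pi_l$, and let $b$ be its norm on the others. The three terms of $\Psi$ are convex, so each one gives a lower bound on $\mathcal D$:
$$\mathcal D\ge\frac{b^2}{2h(2\rho+b)},\qquad\mathcal D\ge\frac{a^2}{24\kappa(P+a)},\qquad\mathcal D\ge\tfrac12\big(\|x+v\|-\|x\|\big)^2.\tag{5}$$

For the first bound, if $|x_l|>\pi_l\ge1/n$, then $\phi_{1/n}''\ge1/(2|x_l|+|v_l|)$ between $x_l$ and $x_l+v_l$. Now apply (1).

For the second, $s\mapsto\sqrt{s^2+\pi_l^2}$ has second derivative at least $1/(12\pi_l)$ on $[-2\pi_l,2\pi_l]$. So if $|x_l|\le\pi_l$, it exceeds its tangent at $x_l$ by at least
$$\tfrac1{24}\min\{v_l^2/\pi_l,|v_l|\}\ge\frac{v_l^2}{24(\pi_l+|v_l|)}$$
at the point $x_l+v_l$. Apply (1) again.

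The third bound holds because the directional derivative of the norm is at most $\|x+v\|-\|x\|$.

Let $w=a+b>0$. There are four cases.

- If $a\ge w/4$ and $w\le8(\rho+P)$, the second bound gives $\mathcal D\ge w^2/(3456\kappa(\rho+P))$.
- If $a<w/4$ and $w\le8\rho$, the first bound gives $\mathcal D\ge w^2/(36h\rho)$.
- If $w>8(\rho+P)$, then $\|x+v\|-\|x\|\ge w-2(\rho+P)\ge w/4$.
- If $a<w/4$ and $w>8\rho$, then $\|x+v\|-\|x\|\ge b-2\rho-a\ge w/4$.

In the last two cases the third bound gives $\mathcal D\ge w^2/32$. Each of $\kappa(\rho+P)$, $h\rho$ and $1$ is at most $S$, which proves the lemma. ∎

### 6.2 Bounding the mass outside the box

The following claim is where the curvature of $f$ away from $x^*$ is used. It rests on the classical idea that rare large coordinates behave like disjointly supported vectors [13].

**Claim 6.4.** *Let $Z$ be a random point of $\mathcal X$, let $\lambda\ge12$, and let $\tau=\mathbb E\sum_l|Z_l|\mathbf 1\{|Z_l|>\lambda\mathbb E|Z_l|\}$. Then $\mathbb Ef(Z)-f(x^*)\ge\frac{\tau^2}{32}\log_2(\lambda/6)$.*

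*Proof.* Let $A_k$ and $A_k'$ be independent averages of $k\le\lambda/6$ independent copies of $Z$. Fix a coordinate $l$. Let $\alpha=\mathbb E|Z_l|$, let $\tau_l$ be its contribution to $\tau$, and let $Y_1,\dots,Y_k$ be the copies of $Z_l$ in $A_k$. We may assume $\alpha>0$. Call $Y_i$ *large* if $|Y_i|>\lambda\alpha$. This has probability at most $\tau_l/(\lambda\alpha)\le1/\lambda$.

The events "$Y_i$ is the only large copy" are disjoint. On the $i$-th one, we use
$$k|A_{k,l}-\mathbb EZ_l|\ge|Y_i|-\sum_{i'\ne i}|Y_{i'}|-k\alpha.$$
By independence,
$$\mathbb E|A_{k,l}-\mathbb EZ_l|\ge\tau_l\Big(1-\frac k\lambda\Big)-2k\alpha\cdot\frac{\tau_l}{\lambda\alpha}\ge\frac{\tau_l}2.$$
Jensen's inequality now gives $\mathbb E\|A_k-A_k'\|\ge\tau/2$. By strong convexity at the midpoint,
$$\mathbb Ef(A_k)-\mathbb Ef(A_{2k})\ge\tfrac18\mathbb E\|A_k-A_k'\|^2\ge\tau^2/32.$$
Sum this over the powers of two $k\le\lambda/6$. ∎

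**Proof** (of Lemma 6.3). Let $\alpha_l=\frac1T\sum_t|x_{t,l}|$. Apply Claim 6.4 with $\lambda=\sqrt\kappa$ and with $Z$ a uniformly chosen iterate. This bounds the contribution of the terms with $|x_{t,l}|>\sqrt\kappa\alpha_l$ by the square root in the lemma.

The remaining terms have $\pi_{t-1,l}<|x_{t,l}|\le\sqrt\kappa\alpha_l$. For a fixed $l$, let $t$ be the last such time. Then
$$\frac1T\sum_{s\le t}|x_{s,l}|\le\frac{\pi_{t-1,l}}\kappa+\frac{|x_{t,l}|}T\le\frac{2\alpha_l}{\sqrt\kappa}.$$
Summing over $l$ completes the proof. ∎

## 7 Proof of the lower bound for $\ell_1$

We force the algorithm to carry out $m$ binary searches of depth $h=\Theta(\log n)$, one after another. Strong convexity costs about $\log h$ for the search in progress and about $m^2$ for the completed ones. Balancing these costs produces the square root.

**Setup of the lower bound.** Let
$$h=\lfloor\tfrac17\log_2n\rfloor,\qquad m=\lfloor\sqrt{\log h}\rfloor,\qquad d=mh,\qquad B=2^{5h},\qquad\gamma=4^{-h}.$$
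We use $m$ groups of $B$ blocks, each block having $2^h$ coordinates. This is at most $n$ coordinates in total. We scale the norm and the pairing as $\|x\|=\frac1B\sum_l|x_l|$ and $\langle g,x\rangle=\frac1B\sum_lg_lx_l$. Gradients refer to this pairing, and the dual norm is $\|\cdot\|_\infty$. Let $\mathcal X$ be the set of points for which $\sum_l|x_l|\le2$ on each block.

Index the coordinates of a block by $\{\pm1\}^h$, and draw a uniformly random string for each block independently. Let $P_i$ be the uniform probability vector on the strings that agree with it in the first $i$ positions. For $j=(c-1)h+i$, let $\mathbf D_j$ equal $P_i-P_{i-1}$ on each block of group $c$, and zero elsewhere. Let $\mathbf G_j$ be the coordinatewise sign of $\mathbf D_j$, and let $\mathcal G_j$ be generated by $\mathbf D_1,\dots,\mathbf D_j$.

On each block these vectors are multiples of Haar functions, so
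$$\|\mathbf D_j\|=\|\mathbf G_j\|_\infty=1,\qquad\|\mathbf D_j\|_\infty\le1,\qquad\langle\mathbf G_j,\mathbf D_{j'}\rangle=\mathbf 1\{j=j'\}.$$
Partial sums of the $\mathbf D_j$ within a group have norm at most $2$. Summation by parts in each group gives, with $w_0=0$,
$$\Big\|\sum_jw_j\mathbf D_j\Big\|\le2\sum_{j=1}^d|w_{j-1}-w_j|+2\sum_{c=1}^m|w_{ch}|.\tag{6}$$

Define $u_j(x)=\langle\mathbf G_j,x\rangle$ and $r_i(x)=x-\sum_{j\le i}u_j(x)\mathbf D_j$. On $\mathcal X$ we have $|u_j|\le2$, $\|r_i\|\le4d$ and $\|r_i\|_\infty\le4h$.

**Definition of the objective.** Let $\psi=\phi_{d^{-3}}$ and $\mathcal Y=\{y\in\mathbb R^d:1\ge y_1\ge\dots\ge y_d\ge0\}$, with the convention $y_0=1$. Set
$$Q(y)=\sum_{j=1}^d\psi(y_{j-1}-y_j)+\frac m2\sum_{c=1}^my_{ch}^2,\qquad F(u)=\min_{y\in\mathcal Y}\Big\{\frac{d^5}2\|u-y\|_2^2+Q(y)\Big\},$$
$$\Gamma(w)=\frac{5d}B\sum_l\phi_{2^{-h}}(w_l),\qquad f(x)=\Gamma(r_d(x))+F(u(x)).$$

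The function $F$ is a Moreau envelope. Hence $\nabla F(u)=d^5(u-y)$ at the optimal $y$, and $\nabla F$ is $d^5$-Lipschitz in the Euclidean norm. We have
$$\nabla f(x)=\nabla\Gamma(r_d)+\sum_{j=1}^d\big(\partial_jF(u)-\langle\nabla\Gamma(r_d),\mathbf D_j\rangle\big)\mathbf G_j.\tag{7}$$
On $\mathcal X$, $\|\nabla\Gamma(r_i)\|_\infty\le5d\log(1+4h2^h)\le10d^2$, and so $\|\nabla f\|_\infty\le4d^6$.

Let $v_j(x)=\langle\nabla\Gamma(r_{j-1}(x)),\mathbf D_j\rangle$. Let $E_j(x)$ be the event that $|u_j(x)|\ge\gamma$ or $|v_j(x)|\ge\gamma$.

**Lemma 7.1.** *The function $f$ is $\frac1{14}$-strongly convex on $\mathcal X$. Every $x\in\mathcal X$ with $i(x)<d$ has error at least $\frac14\log d$.*

**Lemma 7.2.** *For each $x\in\mathcal X$ and each $i$, we can write $\nabla f(x)=g'+g''+e$, where $g'$ is $\mathcal G_i$-measurable and $g''$ is $\mathcal G_{i+1}$-measurable. Whenever $i(x)=i$, we have $\|g''\|_\infty\le4\log d$ and $\|e\|_\infty\le5(\log d)/d$.*

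**Proof** (of Theorem 3.5(b)). First consider $T_1=d^{13}$ queries. At each query, the oracle draws independent Bernoulli variables $\xi$ and $\xi'$ with means $q=d/(8T_1)$ and $q'=1/(8T_1)$. It applies Lemma 7.2 with $i=i(x)$ and returns
$$\hat g=g'+\frac\xi qg''+\frac{\xi'}{q'}e.$$
This is unbiased, and
$$\big(\mathbb E\|\hat z\|_\infty^2\big)^{1/2}\le\frac{4\log d}{\sqrt q}+\frac{5\log d}{d\sqrt{q'}}\le5\log d\,\sqrt{8T_1/d}=:\sigma_1.$$
Note that $\sigma_1\ge4d^6\ge\|\nabla f\|_\infty$.

We apply Lemma 2.3 with $\zeta=\xi+d\xi'$. By Markov's inequality, $\Pr[\sum_t\zeta_t\ge d]\le1/4$. Given $\mathcal G_{j-1}$, the blocks of $\mathbf D_j$ are fixed up to independent random signs. Thus $u_j(x)$ and $v_j(x)$ are averages of $B$ independent centered terms bounded by $10d^2$. Chebyshev's inequality gives $p=O(d^42^{-h})$, so $(T_1+1)dp\le1/8$. By Lemma 7.1, every $T_1$-query algorithm has error at least $\frac14\log d$ with probability at least $5/8$.

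Now let $T\ge(\log n)^{14}\ge T_1$ and $q_0=T_1/(8T)$. The final oracle returns $\hat g/q_0$ with probability $q_0$, and zero otherwise. It is unbiased and has variance $L^2$ for
$$L=3\sigma_1/\sqrt{q_0}=120\log d\,\sqrt{T/d}.$$
A $T$-query algorithm for this oracle can be simulated with $T_1$ queries to the previous one, except with probability $1/8$. So on some instance, with probability at least $1/2$, its error is at least
$$\frac{\log d}4=\Omega\Big(\frac d{\log d}\cdot\frac{L^2}{\mu T}\Big).$$
Finally, $d/\log d=\Theta(h/\sqrt{\log h})=\Theta(H)$. ∎

### 7.1 Proofs of Lemma 7.1 and Lemma 7.2

**Proof** (of Lemma 7.1). We apply Claim 2.1 to the decomposition
$$x=r_d+\sum_j(u_j-y_j)\mathbf D_j+\sum_jy_j\mathbf D_j.$$
The first summand ranges over $\{w:u(w)=0,\ \|w\|\le4d\}$, and the other two lie in the span of the $\mathbf D_j$. On the first set, $\frac1B\sum_l(|w_l|+2^{-h})\le5d$, so $\Gamma$ is 1-strongly convex by (1). The quadratic term is 1-strongly convex in the second summand, because $\|\sum_jw_j\mathbf D_j\|^2\le d\|w\|_2^2$.

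By (1) and (6), the second derivative of $Q$ on $\mathcal Y$ in direction $w$ is at least
$$\frac12\Big(\sum_j|w_{j-1}-w_j|\Big)^2+\Big(\sum_c|w_{ch}|\Big)^2\ge\frac1{12}\Big\|\sum_jw_j\mathbf D_j\Big\|^2.$$
So $f$ is strongly convex with modulus $1/(1+1+12)$.

The point $\mathbf M=\sum_j\mathbf D_j$ lies in $\mathcal X$ and has $r_d=0$ and $u=\mathbf 1$. Thus $f(\mathbf M)\le m^2/2\le\frac12\log d$.

Now suppose that $|u_d(x)|<\gamma$, and let $y$ be optimal for $u(x)$. If $y_d\ge1/2$, then $f(x)\ge d^5/32$. Otherwise the differences $y_{j-1}-y_j$ sum to at least $1/2$, and convexity gives $f(x)\ge d\,\psi(1/(2d))\ge\log d-1$. In both cases the error is at least $\frac14\log d$. ∎

**Proof** (of Lemma 7.2). For $i=d$, take $g'=\nabla f(x)$. Otherwise let $u'=(u_1,\dots,u_i,0,\dots,0)$, and define
$$g'=\nabla\Gamma(r_i)+\sum_{j\le i}\big(\partial_jF(u')-\langle\nabla\Gamma(r_i),\mathbf D_j\rangle\big)\mathbf G_j,\qquad g''=\partial_{i+1}F(u')\,\mathbf G_{i+1}.$$
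These have the required measurability.

Let $y$ be optimal for $u'$, so that $|\partial_jF(u')|=d^5y_j$ for $j>i$. Fix $j>i$ and multiply $y_j,\dots,y_d$ by $1-s$. This stays in $\mathcal Y$. The only term of the minimand that can increase is $\psi(y_{j-1}-y_j)$, so its derivative at $s=0$ is at most $y_j\psi'(y_{j-1}-y_j)-d^5y_j^2$. This must be non-negative, and hence
$$d^5y_j\le\psi'(y_{j-1})=\log(1+d^3y_{j-1}).$$
Taking $j=i+1$ gives $\|g''\|_\infty=d^5y_{i+1}\le4\log d$. For $j\ge i+2$ we get $d^5y_j\le d^3y_{i+1}\le4(\log d)/d^2$. Therefore
$$\sum_{j\ge i+2}|\partial_jF(u')|\le4(\log d)/d.\tag{8}$$

Now suppose that $i(x)=i$. Any two of $r_i,\dots,r_d$ differ by at most $d\gamma$ in each coordinate. So the corresponding values of $\nabla\Gamma$ differ by at most $\theta=5d^22^h\gamma$ in $\|\cdot\|_\infty$. In particular, $|\langle\nabla\Gamma(r_d),\mathbf D_j\rangle|\le\gamma+\theta$ for $j>i$. Also, $\sum_j|\partial_jF(u)-\partial_jF(u')|\le d^6\gamma$.

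Comparing $g'+g''$ with (7) and using (8),
$$\|e\|_\infty\le(d+1)\theta+d\gamma+d^6\gamma+4(\log d)/d.$$
The first three terms are exponentially small in $h$, which proves the lemma. ∎

## References

[1] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory*, 2012.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.

[3] A. Avetisyan, D. Dvinskikh, A. Gasnikov, V. Temlyakov, N. Tupitsa, D. Turdakov. Stochastic optimization and data science. arXiv:2605.16875, 2026.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

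[6] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[7] U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

[8] N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[9] N. Harvey, C. Liaw, S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

[10] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[11] E. Hazan, S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

[12] A. Juditsky, Yu. Nesterov. Primal-dual subgradient methods for minimizing uniformly convex functions. arXiv:1401.1792, 2014.

[13] M. Kadec, A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.*, 1962.

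[14] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[15] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

[17] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

[19] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

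## A Proofs of Lemma 2.2 and Lemma 2.3

**Proof** (of Lemma 2.2). Let $C=C(V)$. Suppose that every symmetric sequence satisfies $\sum_i\mathbb E\|D_i\|^2\le\frac C5\mathbb E\|M\|^2$. Define
$$\Phi(x)=\inf\Big\{\frac{2C}5\mathbb E\|x+M\|^2-\frac12\sum_i\mathbb E\|D_i\|^2\Big\},$$
where the infimum is over all symmetric sequences. Since $\|x\|\le\mathbb E\|x+M\|$, we have $\mathbb E\|M\|^2\le4\mathbb E\|x+M\|^2$, and so $\Phi\ge0$. The zero sequence gives $\Phi(x)\le\frac{2C}5\|x\|^2$.

Consider a sequence that takes a random step $\pm v$ and then follows a nearly optimal sequence for $x\pm v$. It shows that
$$\Phi(x)\le\tfrac12\Phi(x+v)+\tfrac12\Phi(x-v)-\tfrac12\|v\|^2.$$
Thus $s\mapsto\Phi(x+sv)-\frac12s^2\|v\|^2$ is midpoint convex and locally bounded, hence convex. So $\Phi$ is a $\frac45C$-regularizer, which is a contradiction.

After scaling, some symmetric sequence therefore has $\mathbb E\|M\|^2=1$ and $\sum_ia_i\ge C/5$, where $a_i=\mathbb E\|D_i\|^2$. Delete the steps with $a_i=0$. Let $a=\min_ia_i$ and $k_i=\lfloor a_i/a\rfloor$.

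Draw independent uniform $U_i\in[k_i]$, and replace $D_i$ by the $k_i$ steps $D_i\mathbf 1\{U_i=1\},\dots,D_i\mathbf 1\{U_i=k_i\}$. Given the $U_i$, this is the old sequence padded with zeros, so it is symmetric and has the same sum. Each new step has second moment at least $a$. The new length satisfies $k\ge\sum_ia_i/(2a)\ge C/(10a)$, as required. ∎

**Proof** (of Lemma 2.3). Condition on the algorithm's coins and on all $\zeta_t$. Let $s_t=\zeta_1+\dots+\zeta_{t-1}$, and treat the output as query $T+1$.

Consider a modified run in which the $t$-th query $\tilde x_t$ is answered by $\mathsf A(\tilde x_t,i_t,\zeta_t)$. Here $i_t$ is the largest $j\le\min\{s_t,d\}$ for which $E_j(\tilde x_t)$ occurs, or $0$ if there is none. By induction, $\tilde x_t$ is $\mathcal G_{s_t}$-measurable. Hence $\Pr[E_j(\tilde x_t)]\le p$ whenever $j>s_t$.

With probability at least $1-(T+1)dp$, none of these events occurs. In that case $i_t=i(\tilde x_t)$ for all $t$, so the modified run coincides with the real one. The output then has progress at most $s_{T+1}$. ∎

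## B Proof of Claim 3.3

Let $\beta^2=\log(1/\delta)/(8T)\le1/4$ and $r=\beta\sigma/(2\mu)$. On $\mathcal X=[-r,r]$, consider $f_\pm(x)=\frac\mu2(x\mp r)^2$. Their derivatives are bounded by $\beta\sigma\le L$. The oracle returns $\mu x-\frac\sigma2\xi$, where $\xi\in\{-1,1\}$ has mean $\pm\beta$. It is unbiased and $\sigma$-bounded.

The Kullback–Leibler divergence between the two transcripts is at most $T\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2T$. By the Bretagnolle–Huber inequality [20, Theorem 2.2], any test between two laws at divergence $D$ errs under one of them with probability at least $\frac14e^{-D}$. So for one of the two functions, the output is at distance at least $r$ from the minimizer with probability at least $\frac14\sqrt\delta>\delta$. Its error is then at least $\mu r^2/2=\sigma^2\log(1/\delta)/(64\mu T)$. ∎
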